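# The Spectrum of the Binary Space Partitioning-Tree Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A relational model built on a Mondrian partition has finite rank. We determine what becomes of its spectrum when the cuts may be oblique, as in the Binary Space Partitioning (BSP)-Tree process. For every function that is constant on the pieces of a polygonal partition, the singular values obey a Weyl law $ks_k\to C$. The constant is not a sum over the cuts. It is the energy of a graph formed by moving horizontally and vertically from cut to cut, and it can depend discontinuously on the positions of the cuts. For the BSP-Tree process with a large budget $\tau$, we show that $C/\sqrt\tau$ has a deterministic limit, given by a variational problem in the distribution of cut directions. This limit vanishes only for axis-aligned cuts and is largest for diagonal ones. When the process has oblique cuts, we also find the leading term of the best rank-$k$ approximation error for every rate of growth of $k$ with $\tau$. The constant $C$ can be recovered from the singular values of one observed network.

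## 1 Introduction

Many models of relational data describe each node by a small number of classes or features. Their matrices of link probabilities have low rank, and so do the estimates returned by spectral methods. The Mondrian process [21] belongs to this group, since a function that is constant on $k$ axis-aligned rectangles has rank at most $k$. Fan, Li and Sisson [8] introduced the BSP-Tree process to allow oblique cuts, and reported better link prediction than several class-based and feature-based models.

It is natural to ask how much rank the oblique cuts are worth. For a single cut the answer is classical. If the cut spans a rectangle of sides $\Delta x,\Delta y$ and the function jumps by $d$ across it, the associated operator is a rescaled Volterra operator plus one of finite rank. Its singular values satisfy $ks_k\to|d|\sqrt{\Delta x\Delta y}/\pi$. One might expect several cuts to contribute the sum of these constants, which is of order $\tau$ under a budget $\tau$. This is false, because cuts that share rows or columns interfere.

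We first prove that $ks_k$ converges for every polygonal partition, and give a formula for the limit that accounts for the interference (Proposition 1). We then show that, for large budgets, the interference averages out as it does in a large random matrix. The constant is of order $\sqrt\tau$, and the $1/k$ law holds as soon as $k\gg\tau$ (Proposition 2). Proposition 3 describes the dependence on the cut directions, and Proposition 4 transfers the Weyl law to an observed network.

## 2 Related Work

The BSP-Tree process coincides with the planar STIT tessellation of Nagel and Weiss [16]. Its covariance function and spectral measure are used by O'Reilly and Tran [19] for kernel approximation. Our operator is a different object: one realization of the partition serves as the kernel, acting from one axis to the other. Work on low-rank graphon estimation [7, 14, 22] uses upper bounds on spectral decay, which are assumed or derived from regularity.

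For kernels that are singular on the diagonal, Birman and Solomyak [6] obtained Weyl laws with local constants. Glover, Lam and Partington [10] treated the Hankel operators of delay systems, whose singularities lie on parallel lines. Khromov [13] studied eigenfunction expansions for kernels that jump on the sides and diagonals of a regular grid. Pushnitski and Yafaev [20] proved a localization principle under which separated singularities contribute additively. Here the cuts have arbitrary slopes, so they change frequencies by different factors, and their contributions are not orthogonal. We know of no earlier Weyl law in this setting.

The graph of Section 3 is an instance of the trajectory symbol of an operator with shifts [3]. For a convex domain, its dynamics go back to John [12]. The energy of a vertex of a finite graph was defined in [4].

Spectral limits for random matrices with stationary dependent entries [2, 5] are discrete analogues of our regime $k\asymp\tau$. The limiting equations and their log-determinant form are those of matrices with a variance profile [1, 11]. These results do not reach $k\gg\tau$, where $k$ may be far larger than the number of blocks.

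## 3 The Spectrum of a Fixed Partition

We identify a function $W$ on $[0,1]^2$ with its integral operator, and write $s_1\ge s_2\ge\cdots$ for its singular values. The smallest squared $L^2$ error of a rank-$k$ approximation is $\mathrm{err}_k(W)=\sum_{j>k}s_j^2$.

### 3.1 The frequency graph

Call $W$ *polygonal* if it is constant on each piece of a finite partition into polygons. Divide its discontinuities into finitely many disjoint open segments, called *edges*, with a constant value on each side. A non-vertical edge $e$ is the graph of $f_e(x)=a_ex+b_e$ over an interval $I_e$. Its jump $d_e\ne0$ is the value above minus the value below. The edge is *oblique* if $a_e\neq0$.

The *frequency graph* has row vertices $(x,\xi)$ and column vertices $(y,\eta)$, each ranging over $[0,1]\times(\mathbb R\setminus\{0\})$. For each oblique edge $e$ with $x\in I_e$, we link
$$(x,\xi)\quad\text{to}\quad(y,\eta)=(f_e(x),\,\xi/a_e),\qquad\text{with weight }\ \frac{d_e}{\sqrt{|\xi\eta|}}.$$
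Let $B$ be the weighted adjacency operator, acting on finitely supported functions on a connected component. The degrees are bounded, but the weights need not be.

### 3.2 The Weyl law

The spectrum of $W$ is governed by $B$ (proof in Supplementary Material B).

**Proposition 1.** *Let $W$ be polygonal. For almost every $x$, the operator $B$ is essentially self-adjoint on the component of the row vertex $(x,1)$. If $\lambda_x$ is its spectral measure at that vertex, then*
$$\lim_{k\to\infty}ks_k(W)=C(W):=\frac1\pi\int_0^1\!\!\int|t|\,\lambda_x(dt)\,dx<\infty. \tag{1}$$
*Consequently $k\,\mathrm{err}_k(W)\to C(W)^2$. The constant is positive if and only if $W$ has an oblique edge.*

**An example with four cuts.** For $0<r<1$, cut off the corners of the square so as to leave the rectangle with vertices $(r,0)$, $(1,1-r)$, $(1-r,1)$, $(0,r)$. Let $W$ be its indicator. Adding the constants of the four cuts would give $2/\pi$.

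Parametrize the boundary of the rectangle by $t\in\mathbb R/2\mathbb Z$, proportionally to arc length and starting at $(0,r)$. The vertical and horizontal moves are $t\mapsto-t$ and $t\mapsto2r-t$, and their composition is rotation by $2r$. The frequencies reached from $(x,1)$ are $\pm1$, and each row vertex has two links, of weights $1$ and $-1$.

Up to signs, the row-to-column part of $B$ is therefore the identity minus a shift. It acts on $\mathbb Z$ if $r$ is irrational, and on $\mathbb Z/q\mathbb Z$ if $r$ has reduced denominator $q$. Formula (1) gives, respectively,
$$C(W)=\frac4{\pi^2}\qquad\text{and}\qquad C(W)=\frac2{\pi q}\cot\frac\pi{2q}.$$
Thus $C(W)$ is discontinuous at every rational $r$.

## 4 The Spectrum under a Large Budget

### 4.1 Model and notation

Let $\Lambda$ be a finite measure on $[0,\pi)$ whose support has at least two points. Give the line $x\cos\theta+y\sin\theta=u$ the intensity $\Lambda(d\theta)\,du$. Starting from the unit square, each block is cut by the lines that meet it, at this intensity, until time $\tau$.

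The weight function of [8] corresponds to $\Lambda(d\theta)=\omega(\theta)d\theta$, and $\omega\equiv1$ gives the uniform process. The Mondrian process has $\Lambda=\delta_0+\delta_{\pi/2}$. Mixed measures are allowed.

The blocks receive i.i.d. values in $[0,1]$ with variance $\sigma^2>0$, for example from the Beta prior of [8]. We call the resulting function $W_\tau$.

Two points with difference $(x,y)$ share a block with probability $e^{-\tau h(x,y)}$, where
$$h(x,y)=\int|x\cos\theta+y\sin\theta|\,\Lambda(d\theta).$$
Let $\mu$ be the bivariate Cauchy law with characteristic function $e^{-h}$. Its Lévy measure $\nu$ is given by
$$\int f\,d\nu=\frac1\pi\iint_{\mathbb R}f(r\cos\theta,r\sin\theta)\,\frac{dr}{r^2}\,\Lambda(d\theta).$$

Put $\Phi(u)=u-1-\log u$. For a measure $m$ on $\mathbb R^2$ and $z>0$, define
$$\mathcal F_m(z)=\inf_{u,v}\left\{\frac1{2\pi}\int_{\mathbb R}\big(\Phi(u)+\Phi(v)\big)+z\int u(\xi)v(\eta)\,m(d\xi,d\eta)\right\}, \tag{2}$$
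where $u,v:\mathbb R\to[0,1]$ are Borel functions. The problem is convex in $(\log u,\log v)$. Dilating $u$ and $v$ shows that
$$\mathcal F_\nu(z)=\pi c(\Lambda)\sqrt z$$
for a constant $c(\Lambda)$. The choice $u(\xi)=v(\xi)=\min(1,\xi^2)$ shows that this constant is finite.

### 4.2 The limit at every rank

The Cauchy law controls ranks of order $\tau$, and its Lévy measure controls all larger ranks (proof in Supplementary Material C).

**Proposition 2.** *There is a nonincreasing function $\bar s\geq0$ on $(0,\infty)$, unique almost everywhere, such that*
$$\int_0^\infty\log\big(1+z\bar s(t)^2\big)\,dt=\mathcal F_\mu(z)\qquad(z>0).$$
*The function $\mathcal E(t)=\int_t^\infty\bar s^2$ satisfies $\mathcal E(0)=1$ and $t\mathcal E(t)\to c(\Lambda)^2$ as $t\to\infty$. Let $\tau\to\infty$ and let $k=k(\tau)\ge1$ be deterministic. The following limits hold in probability.*

1. *If $k/\tau\to t\in[0,\infty)$, then $\mathrm{err}_k(W_\tau)\to\sigma^2\mathcal E(t)$.*
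2. *If $k/\tau\to\infty$, at any speed, then*
$$\frac{k\,s_k(W_\tau)}{\sqrt\tau}\to\sigma c(\Lambda),\qquad\frac{k\,\mathrm{err}_k(W_\tau)}\tau\to\sigma^2c(\Lambda)^2.$$
3. *The Weyl constant satisfies $C(W_\tau)/\sqrt\tau\to\sigma c(\Lambda)$.*

### 4.3 Dependence on the cut directions

Let $p_\theta\le q_\theta$ be the numbers $|\cos\theta|,|\sin\theta|$ in increasing order. For $0\le\gamma\le1$, let $\mathrm{MP}_\gamma$ be the Marchenko–Pastur law with mean one and ratio $\gamma$. Set
$$\alpha(\gamma)=\int\sqrt x\;\mathrm{MP}_\gamma(dx)={}_2F_1\big(-\tfrac12,\tfrac12;2;\gamma\big).$$
This function is concave and decreases from $1$ to $8/(3\pi)$. It gives explicit bounds on $c(\Lambda)$ (proof in Supplementary Material D).

**Proposition 3.** *For every $\Lambda$,*
$$\int p_\theta\,\alpha(p_\theta/q_\theta)^2\,\Lambda(d\theta)\ \le\ \frac{\pi^2}2\,c(\Lambda)^2\ \le\ \Big(\frac8{3\pi}\Big)^2\int\sqrt{p_\theta q_\theta}\;\Lambda(d\theta).$$
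*The lower bound is an equality if all oblique cuts have the same absolute slope. In particular, $c(\Lambda)=0$ if and only if all cuts are axis-aligned. Among measures of a given total mass, $c(\Lambda)$ is maximal if and only if all cuts have slope $\pm1$. For the uniform process, $0.44<c(\Lambda)<0.50$.*

## 5 Applications

### 5.1 Low-rank approximation

A block model with $k$ row classes, a bilinear model with $k$ features and a Mondrian model with $k$ blocks all have rank at most $k$. Their squared errors in approximating $W_\tau$ are at least $\mathrm{err}_k(W_\tau)$. If the process has oblique cuts, Proposition 2 shows that the rank needed to leave a small fraction $\varepsilon$ of the variance unexplained is asymptotically $c(\Lambda)^2\tau/\varepsilon$.

For the Mondrian process, problem (2) has an explicit solution (Supplementary Material D):
$$\int_0^\infty\frac{z\bar s^2}{1+z\bar s^2}\,dt=\frac z{w^2},\quad\text{where }w^3-w=2z,\ w>1;\qquad\mathcal E(t)\sim\frac{81\sqrt3}{64\pi^3t^2}. \tag{3}$$
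Letting $\tau\to\infty$ and then $\varepsilon\to0$, the corresponding rank is only of order $\tau/\sqrt\varepsilon$.

### 5.2 Relational modelling

Let $W$ be polygonal with values in $[0,1]$. As in [8], draw independent uniform coordinates $x_i,y_j$ and then independent $R_{ij}\sim\mathrm{Bernoulli}(W(x_i,y_j))$ for $i,j\le N$. The Weyl constant can be read off without estimating the coordinates (proof in Supplementary Material E).

**Proposition 4.** *If $k\to\infty$ and $k^2\log N/N\to0$, then $k\,s_k(R)/N\to C(W)$ in probability.*

## 6 Conclusions

Oblique cuts turn the finite spectrum of a Mondrian model into a harmonic one. For a fixed partition, the constant reflects arithmetic relations among the cuts. For a large budget, its leading term depends only on the budget, the variance of the block values and the direction measure.

Two questions remain open: (1) whether $c(\Lambda)$ has a closed form for the uniform process; (2) how the individual singular values behave for $k=o(\tau)$, where we have determined only the approximation error.

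# Supplementary Material

Kernels are extended by zero and act on $L^2(\mathbb R)$. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm of an operator, and $K$ for constants that may change from line to line.

## A Transforms and frequency cut-offs

Let $g_z(s)=zs^2/(1+zs^2)$. For a nonincreasing function $s\ge0$, put $G_s(z)=\int_0^\infty g_z(s(t))\,dt$. For an operator $T$, write $\operatorname{tr}g_z(T)=\sum_jg_z(s_j(T))$. Then $n^{-1}\operatorname{tr}g_z(T)$ is the transform $G$ of the function $t\mapsto s_{\lceil nt\rceil}(T)$.

**Lemma 1.** *Suppose $G_{s_n}(z)\to G(z)<\infty$ for all rational $z>0$, where $G$ is continuous, $G(0+)=0$, and $G(z)=o(z)$ as $z\to\infty$. Then $G=G_s$ for an almost everywhere unique $s$. Moreover, $s_n(t)\to s(t)$ at continuity points of $s$, and $\int_t^\infty s_n^2\to\int_t^\infty s^2$ for $t>0$.*

**Proof.** Push $g_1(s_n(t))\,dt$ forward to $[0,\infty]$ by $s_n$. These measures have bounded mass. The functions $g_z/g_1$ are continuous on $[0,\infty]$, and they determine finite measures by uniqueness of the Stieltjes transform. So the measures converge weakly.

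Since $g_z/g_1$ equals $z$ at $0$ and $1$ at $\infty$, the conditions on $G$ exclude atoms at these points. The limit therefore comes from a function $s$, and $\int f(s_n)\to\int f(s)$ for continuous $f$ with $|f(x)|\le K\min(1,x^2)$. This gives convergence at continuity points. Taking $f(x)=\min(K,x^2)$ with $K$ large, and removing the integral over $(0,t)$ by bounded convergence, gives the last claim. ∎

The lemma also holds for convergence in probability, by passing to almost surely convergent subsequences.

Put $\kappa(T)=\sum_j\min(1,s_j(T)^2)$. Then
$$\Big|\sqrt{\operatorname{tr}g_z(T)}-\sqrt{\operatorname{tr}g_z(T')}\Big|\le(1+\sqrt z)\sqrt{\kappa(T-T')}. \tag{4}$$
Indeed, $T-T'=T_1+T_2$ with $\operatorname{rank}T_1+\|T_2\|_2^2=\kappa(T-T')$. Adding $T_1$ changes $\operatorname{tr}g_z$ by at most its rank. For $T_2$, use Mirsky's inequality and the fact that $\sqrt{g_z}$ is $\sqrt z$-Lipschitz.

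Let $\chi_0\ge0$ be the characteristic function of a smooth symmetric probability density supported in $[-1,1]$. For $L\ge1$, set
$$\chi(\xi)=\chi_0(\xi/L)\big(1-\chi_0(L\xi)\big),\qquad\beta(\xi)=\chi(\xi)/\xi.$$
Then $0\le\chi\le1$, $\chi(\xi)=O(\xi^2)$ at zero, and $\chi(\xi)\to1$ as $L\to\infty$ for $\xi\ne0$. Both $\chi$ and $\beta$ are Fourier transforms of smooth functions supported in $[-2L,2L]$.

Given a frequency scale $\rho\ge1$, write $[w]$ for the Fourier multiplier with symbol $w(\xi/\rho)$.

**Lemma 2.** *Consider kernels $T$, possibly random, supported in $[0,\tau]^2$. Suppose that $T$ and its transpose satisfy*
$$\mathbb E\int\Big|\int T(x,y)e^{-i\xi x}dx\Big|^2dy\le\frac{K\tau}{\xi^2}. \tag{5}$$
*Along any sequence with $n=\rho\tau\to\infty$,*
$$\lim_{L\to\infty}\limsup_n\ \mathbb E\Big|\sqrt{n^{-1}\operatorname{tr}g_z(\rho T)}-\sqrt{n^{-1}\operatorname{tr}g_z(\rho[\chi]T[\chi])}\Big|=0.$$

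**Proof.** For $n\ge4L$, the range of $Y=\rho[1-\chi]T$ is supported in an interval of length $2\tau$. Let $\psi_j$ be the Fourier basis of this interval, with frequencies $\pi j/\tau$. Concavity gives $\kappa(Y)\le\sum_j\min(1,\|Y^*\psi_j\|^2)$. By (5) and convergence of Riemann sums,
$$\limsup_n\frac{\mathbb E\kappa(Y)}n\le\frac1\pi\int\min\Big(1,\frac{K(1-\chi(\xi))^2}{\xi^2}\Big)d\xi.$$
The right side tends to zero as $L\to\infty$. The same bound holds for $\rho[\chi]T[1-\chi]$, since $[\chi]$ is a contraction. Apply (4) twice. ∎

For a polygonal kernel $T$, integration by parts in $y$ gives
$$\rho\,(T[\chi]\psi)(x)=i\sum_ed_e1_{I_e}(x)\,([\beta]\psi)(f_e(x)). \tag{6}$$
The sum is over all non-vertical edges, including those on the boundary of the support.

## B Proof of Proposition 1

**Self-adjointness.** We use the dimension argument behind [17]. The maps $(x,\xi)\mapsto(f_e(x),\xi/a_e)$ preserve Lebesgue measure. Hence the bounded measurable families of operators on the components form a von Neumann algebra with trace $\operatorname{Tr}A=\int A(o,o)\,do$, where $o$ ranges over the vertices [9].

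Let $P$ project onto $\ker(B^*-i)$ in each component. It belongs to this algebra, because its range is the orthogonal complement of the vectors $(B+i)\delta_o$. Let $Z$ be the set of vertices whose frequency has modulus less than $\varepsilon$. The compression of $B$ to the complement of $Z$ is bounded and self-adjoint. So a vector in the range of $P$ that vanishes on $Z$ is zero.

The polar decomposition of $1_ZP$ now gives $\operatorname{Tr}P\le\operatorname{Tr}1_Z=4\varepsilon$. Thus $P=0$ on the component of almost every vertex. The same argument applies to $-i$.

Multiplying all frequencies by $\xi$ maps the component of $(x,1)$ onto that of $(x,\xi)$ and divides $B$ by $|\xi|$. This proves the first assertion.

**Moments.** Fix $L$ and let $\rho\to\infty$. For an invertible affine map $f$, let $U_f\psi=|f'|^{1/2}\psi\circ f$, a unitary operator. Each horizontal edge contributes an operator of rank one to (6). So, up to bounded rank, $\rho[\chi]W[\chi]$ equals
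$$Y=i\sum_{e\text{ oblique}}d_e|a_e|^{-1/2}\,[\chi]\,1_{I_e}U_{f_e}[\beta].$$
The norm of $Y$ is bounded uniformly in $\rho$.

Expand $\operatorname{tr}(YY^*)^p$ into words of $2p$ edges. Move the unitaries to the right, using $U_f1_I=1_{f^{-1}I}U_f$ and $U_f[w]=[w(\cdot/f')]U_f$. Each word gives a constant times
$$\operatorname{tr}\big(1_{J_1}[w_1]\cdots1_{J_{2p}}[w_{2p}]\,U_f\big).$$
Here the $J_j$ are bounded intervals, $f$ is the composed affine map, and the $w_j$ have smooth compactly supported inverse Fourier transforms.

The kernel preceding $U_f$ is $O(\rho)$ and is supported where $|x-x'|\le K/\rho$. If $f\ne\mathrm{id}$, the set $\{x\in J_1:|f(x)-x|\le K/\rho\}$ has length $O(1/\rho)$, so the trace is $O(1)$. If $f=\mathrm{id}$, discarding the $K/\rho$-neighbourhoods of the endpoints of the intervals shows that the trace is
$$\frac\rho{2\pi}\,\Big|\bigcap_jJ_j\Big|\int\prod_jw_j(\xi)\,d\xi+O(1).$$

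In the frequency graph, a walk that follows the word is closed exactly when $f=\mathrm{id}$, since the frequency returns only if $f'=1$. The step associated with $e$ carries the factor
$$\chi(\xi)\,d_e|a_e|^{-1/2}\beta(\eta)=\operatorname{sgn}(\eta)\,\chi(\xi)\frac{d_e}{\sqrt{|\xi\eta|}}\chi(\eta).$$
The signs cancel on entering and leaving a column vertex. Let $B_L=\chi B\chi$, a bounded operator. We have shown that
$$\rho^{-1}\operatorname{tr}(YY^*)^p\to\frac1{2\pi}\int B_L^{2p}(o,o)\,do\qquad(p\ge1),$$
where $o$ now ranges over row vertices. Approximating $g_z(s)/s^2$ uniformly by polynomials in $s^2$ gives
$$\rho^{-1}\operatorname{tr}g_z(Y)\to\frac1{2\pi}\int g_z(B_L)(o,o)\,do.$$

**Removing the cut-off.** As $L\to\infty$, we have $B_L\to B$ on finitely supported vectors, and hence in the strong resolvent sense. Also $g_z(B_L)(o,o)\le\min(1,Kz/\xi^2)$, which is integrable.

Condition (5) holds with $\tau=1$, because the rows and columns of $W$ have uniformly bounded variation. Lemma 2, dominated convergence and the scaling of $B$ give
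$$\rho^{-1}\operatorname{tr}g_z(\rho W)\to\frac1{2\pi}\iiint\frac{zt^2}{\xi^2+zt^2}\,\lambda_x(dt)\,d\xi\,dx=\frac\pi2C(W)\sqrt z.$$
The limit is finite and is the transform of $t\mapsto C(W)/t$. Lemma 1, with $\rho=k$ and $t=1$, proves (1).

Finally, $\lambda_x\ne\delta_0$ exactly when $(x,1)$ has a link. So $C(W)>0$ exactly when there is an oblique edge. ∎

## C Proof of Proposition 2

### C.1 The variational problem

Let $m$ be a finite measure whose marginals have bounded densities. By disintegration, it defines positive bounded operators $S,S'$ on bounded functions such that
$$\frac1{2\pi}\int u\,Sv=\int u(\xi)v(\eta)\,dm=\frac1{2\pi}\int v\,S'u.$$
Set $u_0=v_0=1$, and for $p\ge1$ let
$$u_p=\sum_{i+j=p-1}(Sv_i)\,u_j,\qquad v_p=\sum_{i+j=p-1}(S'u_i)\,v_j. \tag{7}$$

**Lemma 3.** *The function $\mathcal G_m(z)=z\mathcal F_m'(z)$ extends analytically to the union of $\{\operatorname{Re}z>0\}$ and a disc about zero. The radius depends only on the bound for the marginal densities. On this domain $|\mathcal G_m(z)|\le4|z|\,m(\mathbb R^2)$, and near zero*
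$$\mathcal G_m(z)=-\frac1{2\pi}\sum_{p\ge1}(-z)^p\int u_p.$$
*Moreover, $\mathcal G_m(z)=o(z)$ as $z\to+\infty$.*

**Proof.** Starting from $u=v=1$, iterate the equations
$$u=\frac1{1+zSv},\qquad v=\frac1{1+zS'u}. \tag{8}$$
For small $|z|$, the iteration is a contraction on functions bounded by $2$. For $\operatorname{Re}z>0$, the iterates have modulus at most one and arguments between $0$ and $-\arg z$. By Vitali's theorem they converge throughout the domain, and the limit solves (8).

The identity $1-u=zuSv$ gives $u=\sum_p(-z)^pu_p$ near zero and $|1-u|\le4|z|S1$. For $z>0$ it also gives $1-u\le\min(1,zS1)$.

Let $z>0$, and let $(\tilde u,\tilde v)$ be any pair of finite cost in (2). We have
$$\Phi(\tilde u)\ge\Phi(u)+(u-1)\log\frac{\tilde u}u,\qquad\tilde u\tilde v\ge uv\Big(1+\log\frac{\tilde u}u+\log\frac{\tilde v}v\Big),$$
and similarly for $\Phi(\tilde v)$. The logarithmic terms are integrable, and they cancel by (8). So $(u,v)$ is a minimizer.

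Therefore $\int uv\,dm$ is a supergradient of the concave function $\mathcal F_m$. It is continuous in $z$, so it is the derivative. Hence
$$\mathcal G_m(z)=z\int uv\,dm=\frac1{2\pi}\int(1-u), \tag{9}$$
and all claims follow. ∎

Write $m^L=\chi(\xi)^2\chi(\eta)^2m$. Let $\mu_\rho$ be $\rho$ times the law of $\zeta/\rho$, where $\zeta\sim\mu$. Off the point zero, the marginals of $\mu_\rho$ and $\nu$ have densities at most $K/\xi^2$. So $\mu_\rho^L$ and $\nu^L$ have masses and marginal densities bounded uniformly in $\rho$.

It is immediate from (2) that
$$|\mathcal F_m(z)-\mathcal F_{m'}(z)|\le z\|m-m'\|_{\rm TV}. \tag{10}$$

**Lemma 4.** *As $\rho\to\infty$, $\mathcal F_{\mu_\rho^L}\to\mathcal F_{\nu^L}$ pointwise. For $m\in\{\mu,\nu\}$, $\mathcal F_{m^L}\to\mathcal F_m$ pointwise as $L\to\infty$.*

**Proof.** The measure $\mu_\rho/\rho$ is the law at time $1/\rho$ of the symmetric Lévy process with jump measure $\nu$. Let $\nu_\delta$ be the restriction of $\nu$ to $|\zeta|>\delta$. Let $\epsilon_\rho$ be the law of the contribution of the smaller jumps, which has second moment $O(\delta/\rho)$. Conditioning on the number of large jumps gives
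$$\mu_\rho=e^{-\nu_\delta(\mathbb R^2)/\rho}\big(\rho\,\epsilon_\rho+\nu_\delta*\epsilon_\rho\big)+O_\delta(1/\rho)$$
in total variation. The cut-off is uniformly continuous and is at most $K|\zeta|^2$. It follows that
$$\limsup_{\rho\to\infty}\|\mu_\rho^L-\nu^L*\epsilon_\rho\|_{\rm TV}\le K\delta.$$

The functional $m\mapsto\mathcal F_m$ is concave and translation invariant, so $\mathcal F_{\nu^L*\epsilon_\rho}\ge\mathcal F_{\nu^L}$. For the reverse inequality, insert the minimizer $(u,v)$ for $\nu^L$. Its cost converges to $\mathcal F_{\nu^L}$, because $1-u,1-v\in L^1$, translation is continuous in $L^1$, and $\nu^L$ has bounded marginal densities. Now use (10) and let $\delta\to0$.

For the second claim, $\mathcal F_{m^L}\le\mathcal F_m$ is clear. Given the minimizer for $m^L$, replace $u$ by $\min(u,\xi^2)$ on $|\xi|<\varepsilon$, and modify $v$ in the same way. The first term of (2) increases by $O(\varepsilon\log(1/\varepsilon))$. The region $\min(|\xi|,|\eta|)<\varepsilon$ now contributes $O(\varepsilon)$ to $\int uv\,dm$. On the remaining region, $m$ is finite and the mass of $m-m^L$ tends to zero. Let $L\to\infty$ and then $\varepsilon\to0$. ∎

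### C.2 Reduction to bounded blocks

By self-consistency [8, 16], the process with budget one extends to a stationary, locally finite partition of the plane into bounded convex polygons. Its expected edge length per unit area is finite.

Give its blocks $Q$ standardized values $\phi_Q$, and let
$$X=\tau^{-1/2}\sum_Q\phi_Q1_{Q\cap[0,\tau]^2}.$$
By scaling, the singular values of $W_\tau-\mathbb EW_\tau$ have the same joint law as those of $\sigma\tau^{-1/2}X$.

Let $\tau\to\infty$ and $n=\rho\tau$. We treat two cases together: $\rho=1$ with $m=\mu$, and $\rho\to\infty$ with $m=\nu$. Our goal is
$$n^{-1}\operatorname{tr}g_z(\rho X)\to z\mathcal F_m'(z)\quad\text{in probability}. \tag{11}$$

For $T=X$, the left side of (5) equals
$$\iint_{[0,\tau]^2}e^{-h(1,0)|x-x'|+i\xi(x-x')}\,dx\,dx'\le\frac{2h(1,0)\tau+4}{\xi^2}.$$
The transpose is similar. By Lemma 2 we may replace $\rho X$ by $\rho[\chi]X[\chi]$.

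For a convex polygon $Q$, put $A_Q=\rho[\chi]1_Q[\chi]$, where $1_Q$ is regarded as a kernel. The kernel of $A_Q$ is supported within distance $4L$ of $Q$. With constants depending only on $L$,
$$\|A_Q\|_2^2\le K\rho\,\mathrm{per}(Q),\qquad\|A_Q\|\le K\cdot\#\{\text{sides of }Q\}. \tag{12}$$

To prove these bounds, note that $\|[\chi]1_I\|_{L^2}^2\le K/\rho$ for every interval $I$. Integrating over the horizontal sections of $Q$ gives the first bound.

For the second, write $1_Q$ as a signed sum of indicators of axis-aligned rectangles and right triangles, with at most one of each per side. After transposing a triangle if necessary, its hypotenuse has slope $|a|\ge1$. In (6), the hypotenuse then contributes norm at most $\|\beta\|_\infty$. After multiplication by $[\chi]$, a horizontal side contributes norm at most $K\sqrt\rho\,\|[\chi]1_I\|_{L^2}\le K$.

Call a block *good* if its diameter is at most $\ell$ and at most $\ell$ blocks come within distance one of it. A good block has at most $\ell$ sides, and a set of diameter one meets at most $\ell$ good blocks. Locate each block at its centroid. Every block is good for large $\ell$, so dominated convergence gives
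$$\varepsilon_\ell:=\mathbb E\sum_{Q\text{ bad, located in }[0,1)^2}\mathrm{per}(Q)\to0\qquad(\ell\to\infty).$$

Let $Y=\tau^{-1/2}\sum_Q\phi_QA_Q$, summed over the good blocks inside $[0,\tau]^2$. Since the $\phi_Q$ are independent and centred, (12) and stationarity give
$$n^{-1}\mathbb E\|\rho[\chi]X[\chi]-Y\|_2^2\le K\varepsilon_\ell+O(\ell/\tau). \tag{13}$$

By Campbell's formula, $\mu$ has density $(2\pi)^{-2}\mathbb E\sum_Q|\widehat{1_Q}|^2$, summed over the blocks located in $[0,1)^2$. Keep only the good blocks in this sum, then rescale and cut off as in the definition of $\mu_\rho^L$. The resulting measure $\tilde m$ satisfies
$$\tilde m\le\mu_\rho^L,\qquad\|\mu_\rho^L-\tilde m\|_{\rm TV}\le K\varepsilon_\ell, \tag{14}$$
by Plancherel's theorem and (12). In (13) and (14), $K$ does not depend on $\ell$.

In the next two subsections, $S,S',u_p,v_p$ refer to $\tilde m$. Constants may depend on $L,\ell,p$, but not on $\rho$ or $\tau$. We show that
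$$n^{-1}\operatorname{tr}(YY^*)^p-\frac1{2\pi}\int u_p\to0\quad\text{in probability}\qquad(p\ge1). \tag{15}$$

### C.3 Averaging over the block values

Condition on the partition and expand
$$\operatorname{tr}(YY^*)^p=\tau^{-p}\sum\phi_{Q_1}\cdots\phi_{Q_{2p}}\operatorname{tr}\big(A_{Q_1}A_{Q_2}^*\cdots A_{Q_{2p}}^*\big).$$
Each trace is $O(\rho)$ by (12). It vanishes unless cyclically consecutive blocks have, alternately, ordinates and abscissae within distance $K$.

Represent the $2p$ positions by the edges of a cycle with alternating row and column vertices. Glue the edges that carry the same block, row end to row end. Suppose the resulting connected multigraph has $r$ vertices. Then at most $K\tau^r$ tuples with this pattern contribute, because one integer coordinate per vertex determines each block up to $K$ choices. After division by $n$, the pattern contributes $O(\tau^{r-p-1})$. The factor $\rho$ has cancelled, which is why the argument works at every frequency scale.

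In the expectation, each block must occur at least twice. Thus $r\le p+1$, with equality exactly for non-crossing pairings. Allowing different pairs to use the same block adds only patterns with $r\le p$.

In the variance, the two cycles must share a block. The glued graph is then connected and has at most $2p+1$ vertices, so the normalized variance is $O(1/\tau)$.

Summing over non-crossing pairings, we obtain
$$n^{-1}\operatorname{tr}(YY^*)^p=n^{-1}\operatorname{tr}M_p+o_P(1).$$
Here the operators $M_p,M_p'$ satisfy the recursion (7) for $u_p,v_p$, with $M_0=M'_0=I$ and with $S,S'$ replaced by
$$\mathcal S(M)=\frac1\tau\sum_QA_QMA_Q^*,\qquad\mathcal S'(M)=\frac1\tau\sum_QA_Q^*MA_Q.$$

Each horizontal or vertical line meets the supports of at most $K\tau$ of the kernels $A_Q$. Hence $\|\mathcal S(I)\|,\|\mathcal S'(I)\|\le K$. By the Cauchy–Schwarz inequality, both maps are bounded by $K$ in the operator norm and in the Hilbert–Schmidt norm.

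### C.4 Averaging over the partition

We need a simple form of the mixing property of [15]. *For two square windows of fixed size at distance $r$, the joint law of the restricted partitions is within $O(1/r)$ of the product law in total variation.*

To see this, run the process in a convex polygon containing both windows. While they lie in one block, separating cuts arrive at rate at least $r/K-K$, since $h$ is a norm. Cuts that hit a window arrive at rate at most $K$. With probability $1-O(1/r)$, the windows are therefore separated before either is hit, and the time taken has mean $O(1/r)$. They then evolve independently. By self-consistency, losing a time $t$ of the budget changes the law in each window by $O(t)$. This proves the claim.

Let $P$ be multiplication by $1_{[0,\tau]}$. Write $M\approx w$ if $\|M\|\le K$ and $\|M-P[w]P\|_2^2=o_P(n)$. We claim that, for deterministic, even and uniformly bounded $v$, which may depend on $\tau$,
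$$\mathcal S([v])\approx Sv. \tag{16}$$

For integers $i,j$, let
$$Z_{ij}=1_{[i,i+1)}\sum_QA_Q[v]A_Q^*,$$
summed over all good blocks whose location has ordinate in $[j,j+1)$. Then $\|Z_{ij}\|_2^2\le K\rho$, and $Z_{ij}$ depends only on a window of bounded size about $(i,j)$. Its law does not depend on $j$, because $[v]$ commutes with translations. Campbell's formula in Fourier variables gives
$$\mathbb EZ_{ij}=1_{[i,i+1)}[Sv].$$
By the mixing property, uniformly in $i$,
$$\mathbb E\Big\|\frac1\tau\sum_{0\le j<\tau}(Z_{ij}-\mathbb EZ_{ij})\Big\|_2^2=o(\rho).$$
Sum over $i$, using the orthogonality of the ranges. Indices within $K$ of the boundary contribute $O(\rho)$ to the squared norm. This proves (16). The same holds for $\mathcal S'$ and $S'$.

The formula for $\mathbb EZ_{ij}$ also shows that the convolution kernel of $[Sv]$ is supported in $[-K,K]$. The symbol $Sv$ is even and bounded in $L^1\cap L^\infty$. These properties pass to sums and products, so they hold for all $u_p,v_p$ with $p\ge1$.

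For such symbols, replacing $P[w]P[w']P$ by $P[ww']P$ has squared Hilbert–Schmidt error $O(\rho)$, since only strips of bounded width at the boundary are affected. The same is true of replacing $\mathcal S(P[w]P)$ by $\mathcal S([w])$. Induction with (16) now gives $M_p\approx u_p$ and $M'_p\approx v_p$ for $p\ge1$.

It remains to take traces. If $M\approx w$ and $M'\approx w'$ for such symbols, the Cauchy–Schwarz inequality gives
$$n^{-1}\operatorname{tr}MM'=\frac1{2\pi}\int ww'+o_P(1).$$
For $p\ge2$, every term of $\operatorname{tr}M_p$ has this form, because $\operatorname{tr}\mathcal S(M'_{p-1})=\operatorname{tr}\big(M'_{p-1}\mathcal S'(I)\big)$.

For $p=1$, we have $n^{-1}\operatorname{tr}M_1=\tau^{-2}\sum_Q\rho^{-1}\|A_Q\|_2^2$. This is an average of bounded local variables, with mean $\tilde m(\mathbb R^2)+o(1)$. Its variance tends to zero by mixing. This proves (15).

### C.5 Conclusion

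The numbers $\int u_p$ are bounded by $K^p$, so they all converge along a subsequence of any given sequence. By (15) and the method of moments, the measures $n^{-1}\sum_js_j(Y)^2\delta_{s_j(Y)^2}$ then converge weakly in probability to a compactly supported measure.

The integral of $z/(1+zx)$ against this measure is analytic near zero and on $\operatorname{Re}z>0$. By Lemma 3 and Vitali's theorem, it is the limit of $\mathcal G_{\tilde m}(z)$. Thus, for every $z>0$,
$$n^{-1}\operatorname{tr}g_z(Y)-z\mathcal F'_{\tilde m}(z)\to0\quad\text{in probability}.$$

Let $\tau$, then $\ell$, then $L$ tend to infinity. By (10), (14) and Lemma 4, $\mathcal F_{\tilde m}\to\mathcal F_m$ pointwise. These functions are concave and the limit is differentiable, so the derivatives converge too. Together with (4), (13) and Lemma 2, this proves (11).

We now derive the statements of the proposition. The mean $\mathbb EW_\tau$ has rank at most one, so restoring it shifts indices by at most one and does not affect the limits.

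*Ranks of order $\tau$ or less.* Take $\rho=1$. Lemmas 1 and 3 give $\bar s$ with $G_{\bar s}=z\mathcal F_\mu'$. Dividing by $z$ and integrating gives the stated characterization, and
$$\int\bar s^2=\mathcal F'_\mu(0)=\mu(\mathbb R^2)=1.$$
Lemma 1 also gives part 1 for $t>0$.

For $t=0$, the lower bound follows by monotonicity in $k$. For the upper bound, use $\mathrm{err}_k\le\|W_\tau-\mathbb EW_\tau\|_2^2$. The right side has mean $\sigma^2$. Its variance is at most the probability that two uniform points share a block, which tends to zero.

*Larger ranks.* Take $\rho=k/\tau$, so that $n=k$. The limit in (11) is $\frac\pi2c(\Lambda)\sqrt z$, the transform of $c(\Lambda)/t$. Lemma 1 at $t=1$ gives part 2.

Given any sequence $t_j\to\infty$, choose $\tau_j\to\infty$ so fast that part 1, with $k=\lceil t_j\tau_j\rceil$, has error $o_P(1/t_j)$. Comparison with part 2 gives $t_j\mathcal E(t_j)\to c(\Lambda)^2$.

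*The Weyl constant.* By Proposition 1, we can choose $k(\tau)\ge\tau^2$ with
$$\mathbb P\big(|ks_k(W_\tau)-C(W_\tau)|>1\big)\le1/\tau.$$
Part 3 follows from part 2. ∎

## D Proof of Proposition 3 and of Eq. (3)

Formula (2) defines $c(\Lambda)$ for every finite measure, including a point mass. For a pair $(u,v)$, let $H$ be the first term in (2), and put
$$J_\theta=\frac1\pi\int u(r\cos\theta)v(r\sin\theta)\,\frac{dr}{r^2}.$$
Dilating both functions changes $(H,J_\theta)$ to $(H/t,tJ_\theta)$. Optimizing over $t$ gives
$$\pi^2c(\Lambda)^2=4\inf_{u,v}\,H\int J_\theta\,\Lambda(d\theta)\ \ge\ \pi^2\int c(\delta_\theta)^2\,\Lambda(d\theta), \tag{17}$$
where the infimum is over pairs of finite cost.

**A single direction.** Axis-aligned directions cost nothing, since we may set $u(0)=v(0)=0$. Otherwise assume, by symmetry, that $p=|\cos\theta|\le q=|\sin\theta|$. Problem (2) separates over $r$ into the minimization of
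$$\frac{p\Phi(u)+q\Phi(v)}{2\pi}+\frac{zuv}{\pi r^2}.$$
With $w=2z/(pr^2)$ and $\gamma=p/q$, the minimizer satisfies $1/u=1+wv$ and $1/v=1+\gamma wu$. This is the Marchenko–Pastur equation, so $u=\int(1+wx)^{-1}\mathrm{MP}_\gamma(dx)$.

As in (9), applying $z\partial_z$ to the minimum gives $p(1-u)/(2\pi)$. The minimum is therefore
$$\frac p{2\pi}\int\log(1+wx)\,\mathrm{MP}_\gamma(dx).$$
Since $\int_{\mathbb R}\log(1+a/r^2)\,dr=2\pi\sqrt a$, integration over $r$ yields
$$\pi c(\delta_\theta)=\sqrt{2p}\;\alpha(p/q).$$
With (17), this is the lower bound. The minimizers are even, so they serve for $\theta$ and $\pi-\theta$ simultaneously. This gives equality when there is a single absolute slope.

**The upper bound.** Take $u=v$ to be the minimizer for $\theta=\pi/4$. The Cauchy–Schwarz inequality gives $J_\theta\le\sqrt{2p_\theta q_\theta}\,J_{\pi/4}$. Also
$$4HJ_{\pi/4}=\pi^2c(\delta_{\pi/4})^2=\sqrt2\,\Big(\frac8{3\pi}\Big)^2.$$
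Inserting this pair into (17) proves the bound. The product $p_\theta q_\theta$ is maximal only at the diagonal directions, where the two bounds agree. This proves the extremal statement.

**The uniform process.** The integral in the upper bound is the Beta value $\mathrm B(\frac34,\frac34)<1.70$. For the lower bound, concavity gives $\alpha(\gamma)\ge1-0.152\gamma$, and
$$4\int_0^{\pi/4}\sin\theta\,(1-0.152\tan\theta)^2\,d\theta>0.97.$$
These estimates give $0.44<c(\Lambda)<0.50$. ∎

**The Mondrian process.** Here $\mu$ is a product of two standard Cauchy laws. If $w^3-w=2z$ and $w>1$, then
$$u(\xi)=v(\xi)=\frac{1+\xi^2}{w^2+\xi^2}$$
solves (8), and is therefore a minimizer. By (9),
$$G_{\bar s}(z)=\frac{w^2-1}{2w}=\frac z{w^2}\sim(z/4)^{1/3}\qquad(z\to\infty).$$
The transform of $\sqrt a\,t^{-3/2}$ is $\frac{2\pi}{3\sqrt3}(az)^{1/3}$. Applying Lemma 1 to $t\mapsto r^{3/2}\bar s(rt)$ as $r\to\infty$ gives $\mathcal E(r)\sim a/(2r^2)$ with $a=81\sqrt3/(32\pi^3)$. This proves (3). ∎

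## E Proof of Proposition 4

We use the following bound from [18]. Let $Z_1,\dots,Z_N$ be i.i.d. vectors with $\|Z_i\|\le b$ and $\|\mathbb EZ_iZ_i^*\|\le1$. There is an absolute constant $K$ such that, for $0<\varepsilon\le1$,
$$\mathbb P\Big(\Big\|\frac1N\sum_iZ_iZ_i^*-\mathbb EZ_1Z_1^*\Big\|>\varepsilon\Big)\le4N^2\exp\Big(-\frac{N\varepsilon^2}{Kb^2}\Big).$$
The bound does not involve the dimension, so it extends to a separable Hilbert space by projection.

Let $V_i$ be i.i.d. vectors of norm at most one, with second-moment operator $\Sigma$ and empirical version $\Sigma_N$. Apply the bound to $Z_i=(\Sigma+k^{-2})^{-1/2}V_i$, with $b=k$. For each fixed $\varepsilon$, with probability tending to one uniformly over the law of $V_i$,
$$(1-\varepsilon)(\Sigma+k^{-2})\le\Sigma_N+k^{-2}\le(1+\varepsilon)(\Sigma+k^{-2}).$$

Use this first for the rows $W(x_i,\cdot)\in L^2[0,1]$. Then condition on the $x_i$ and use it for the columns $N^{-1/2}(W(x_i,y_j))_{i\le N}$. Write $\Theta=(W(x_i,y_j))_{i,j}$. The min–max principle gives
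$$N^{-2}s_k(\Theta)^2+k^{-2}=(1+o_P(1))\big(s_k(W)^2+k^{-2}\big).$$
By Proposition 1, $ks_k(\Theta)/N\to C(W)$ in probability.

Given the coordinates, the entries of $R-\Theta$ are independent, centred and bounded. Hence $\|R-\Theta\|=O_P(\sqrt N)=o_P(N/k)$, and the same limit holds for $R$. ∎
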